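# Which median does the online algorithm with a parameterized loss learn?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The parameterized loss $V_\sigma(r)=\sigma\sqrt{\sigma^2+r^2}-\sigma^2$ is used in online kernel regression with a scale $\sigma$ that tends to zero, so that the target is a conditional median. We ask which median is learned when there are many. The answer depends on the relative sizes of $\lambda$, $\sigma^3$ and $\eta\sigma^2$, where $\lambda$ is the regularization parameter and $\eta$ the stepsize. These quantities favour, respectively, the median of minimal norm, the median of minimal Coulomb energy, and the midpoint of the median interval. When they are comparable, the last iterate converges in law to the equilibrium of a reflected diffusion in the hypothesis space. This limit is deterministic if and only if $\eta\sigma^2$ is negligible. The limit theorem needs no eigenvalue decay and no conditional density.

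**Keywords:** online learning; parameterized loss; non-unique median; implicit bias; reflected diffusion

**Mathematics Subject Classification:** 60F17, 62G08, 68Q32, 90C25

## 1. Introduction

Consider regression on a compact set $X\subset\mathbf R^d$ with outputs in $[-M,M]$. The samples $(x_t,y_t)$ are independent with law $\rho$, and the marginal $\rho_X$ has full support. Let $K$ be a Mercer kernel with $0<K(x,x)\le\kappa^2$. Write $\mathcal H_K$ for its reproducing kernel Hilbert space and $K_x=K(x,\cdot)$.

Using the loss $V_\sigma$ of [2], Wang [1] studied the algorithm
$$f_1=0,\qquad f_{t+1}=(1-\eta_t\lambda)f_t+\eta_tV_\sigma'\big(y_t-f_t(x_t)\big)K_{x_t}.\tag{1.1}$$
Put $\mathcal E_\sigma(f)=\int V_\sigma(y-f(x))\,d\rho$. Let $f_\sigma$ minimize $\mathcal E_\sigma$ over $L^2(\rho_X)$, and let $f_\lambda^\sigma$ minimize $\mathcal E_\sigma+\frac\lambda2\|\cdot\|_K^2$ over $\mathcal H_K$. The bounds in [1] compare $f_{T+1}$ with these two functions, and they are improved by letting $\sigma\to0$ as $T\to\infty$. Both functions then move with $T$, so the bounds do not identify a limit of $f_{T+1}$.

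Since $V_\sigma(r)/\sigma\to|r|$, the limit should be a conditional median. But the medians of $\rho(\cdot|x)$ form an interval $[a(x),b(x)]$. This interval has positive length when each input carries an even number of distinct, equally likely labels, or when the labels come from two separated populations of equal weight. Which point of the interval does (1.1) choose?

Three effects compete. The first is the penalty. The second is the last term in the expansion $V_\sigma(r)\approx\sigma|r|-\sigma^2+\sigma^3/(2|r|)$, through which the labels repel the predictor like electric charges. The third is the gradient noise, which makes the iterate diffuse among the medians.

| Dominant quantity | Median favoured |
|---|---|
| $\lambda$ | the median $f_{\min}$ of least norm |
| $\sigma^3$ | $f_C(x)=\arg\min_{a(x)\le v\le b(x)}\int\lvert y-v\rvert^{-1}d\rho(y\mid x)$ |
| $\eta\sigma^2$ | $m=(a+b)/2$ on average, while the last iterate stays random |

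Section 2 states the results and Section 3 proves them. Section 4 compares them with earlier work, and Section 5 records what remains open.

Throughout, $\|\cdot\|=\|\cdot\|_K$, $\|\cdot\|_p$ is the norm of $L^p(\rho_X)$, and $\mathcal W$ is the 1-Wasserstein distance on $\mathcal H_K$. We set $\bar f_T=\frac1T\sum_{t\le T}f_t$, $L_K\chi=\int\chi(x)K_x\,d\rho_X$ and $\Sigma=\int K_x\otimes K_x\,d\rho_X$. The constant $C$ may change from line to line.

## 2. The main results

We assume throughout that some hypothesis lies strictly between the extreme medians. That is, there are $g\in\mathcal H_K$ and $\delta_0>0$ with
$$a+\delta_0\le g\le b-\delta_0\quad\rho_X\text{-a.e.}\tag{2.1}$$
The set of medians in $\mathcal H_K$ and the Coulomb energy are
$$\mathcal M=\{f\in\mathcal H_K:a\le f\le b\ \text{a.e.}\},\qquad U(f)=\frac12\int\frac{d\rho}{|y-f(x)|}.$$

Except in Corollary 2.2, the stepsize is constant: $\eta_t=\eta$. The parameters $\eta,\sigma>0$ and $\lambda\ge0$ depend on $T$. With $\nu=\lambda+\sigma^3+\eta\sigma^2$, we assume
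$$\frac\nu\sigma\to0,\qquad T\eta\nu\to\infty,\qquad\frac{(\lambda,\ \sigma^3,\ \eta\sigma^2)}{\nu}\to(c,\alpha,\theta).\tag{2.2}$$
The first condition makes the three effects small relative to the absolute loss. The second gives them time to act. The third always holds along subsequences.

### 2.1. The limit of the learning sequence

Define $G=\frac c2\|\cdot\|^2+\alpha U$ on $\mathcal M$, with $0\cdot\infty=0$, and $G=\infty$ outside $\mathcal M$. For a continuous path $w$ in $\mathcal H_K$ with $w(0)\in\mathcal M$, write $F=\Gamma_G(w)$ if $F$ is continuous, $k=w-F$ has bounded variation, $k(0)=0$, and
$$\int_I\langle v-F,dk\rangle+\int_IG(F)\,ds\le\int_IG(v)\,ds\tag{2.3}$$
for every compact interval $I$ and every continuous path $v$. Lemma 3.2 shows that exactly one such $F$ exists.

Let $W$ be a Wiener process with covariance $\Sigma$. Then $F=\Gamma_G(F_0+\sqrt\theta W)$ is the diffusion
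$$dF\in-\partial G(F)\,ds+\sqrt\theta\,dW,\tag{2.4}$$
which is reflected at the boundary of $\mathcal M$.

**Theorem 2.1.** *Suppose that $c>0$ or $\dim\mathcal H_K<\infty$. Then (2.4) has a unique invariant law $\pi$. If $\bar\pi$ denotes its mean, then*
$$\mathcal W\big(\mathrm{Law}(f_{T+1}),\pi\big)\to0,\qquad\mathbb E\|\bar f_T-\bar\pi\|\to0.$$

**Theorem 2.2.** *Under the hypotheses of Theorem 2.1:*

(i) *If $\theta=0$, then $\mathbb E\|f_{T+1}-\arg\min G\|\to0$. In particular, the limit is $f_{\min}$ when $\sigma^3+\eta\sigma^2=o(\lambda)$.*

(ii) *If $\theta>0$, then for every $x$ the value $f(x)$ has a density under $\pi$ bounded by $C/\theta$, where $C$ depends only on $K$ and $\rho$. Hence $f_{T+1}(x)$ has no deterministic limit.*

### 2.2. Analysis of the selected median

The first consequence covers repeated passes, with replacement, over a finite data set.

**Corollary 2.1.** *Let $X$ be finite and $K$ strictly positive definite. Then $\bar f_T$ converges in mean to $f_{\min}$ if $c=1$, to $f_C$ if $\alpha=1$, and to $m$ if $\theta=1$.*

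**Remark 1.** Let $X$ be one point and $K\equiv1$. Let $y$ be uniform on $[0,1]$ or on $[2,5]$, each with probability $1/2$. Then $\mathcal M=[1,2]$, and $f_C$ solves $v(v-1)=(2-v)(5-v)$. Take $\sigma=T^{-1/10}$. The choices
$$(\lambda,\eta)=(\sigma^2,\sigma),\qquad(\sigma^4,\sigma^2),\qquad(\sigma^4,1)$$
give $\bar f_T\to1$, $5/3$ and $3/2$, respectively.

Here $U(f_{\min})=\infty$. By Theorem 2.2, $f_{T+1}\to f_{\min}$ if and only if $\sigma^3+\eta\sigma^2=o(\lambda)$, so this threshold is sharp.

The tuning used for the rate (2.7) of [1] has $\lambda=\sigma^3$. It lies exactly on the boundary between the first two regimes.

**Corollary 2.2.** *Let $\sigma^3=\lambda=T^{-\beta}$ and $\eta_t=t^{-\beta}/(4\kappa^2+5)$, with $0<\beta<1/2$. Then $\mathbb E\|f_{T+1}-f_*\|^2\to0$, where*
$$f_*=\arg\min_{f\in\mathcal M}\Big\{\|f\|^2+\int\frac{d\rho}{|y-f(x)|}\Big\}.$$

The next two theorems treat the Coulomb median and the midpoint in infinite dimension.

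**Theorem 2.3.** *Let $a,b$ be continuous and let $\mathcal H_K$ be dense in $C(X)$. If $\alpha=1$, which allows $\lambda=0$, then $\mathbb E\|\bar f_T-f_C\|_1\to0$. If also $\eta\log T=o(\sigma)$, then $\mathbb E\|f_{T+1}-f_C\|_1\to0$.*

**Theorem 2.4.** *Let $m\in\mathcal H_K$, $c>0$, $\theta\ge1/2$ and $\ell=\log(1/c)$. The limit $\bar\pi$ of $\bar f_T$ satisfies*
$$\|\bar\pi-m\|_\infty\le C\Big(\sqrt c+\inf_{\chi\in L^2}\big\{\|m-L_K\chi\|+\sqrt{c\ell}\,\|\chi\|_2\big\}+\sqrt{\omega(\alpha)\ell/c}\Big),\tag{2.5}$$
*where $\omega(\alpha)=\alpha\log(e/\alpha)$ and $C$ depends only on $K$ and $\rho$. If the laws $\rho(\cdot|x)$ have uniformly bounded densities, one may take $\omega(\alpha)=\alpha^{3/2}$.*

The range of $L_K$ is dense in $\mathcal H_K$. Therefore $\bar\pi\to m$ uniformly as $c\to0$, provided that $\omega(\alpha)\ell/c\to0$.

## 3. Proofs

Put
$$\gamma=\eta\sigma,\qquad\mu=\lambda/\sigma,\qquad\varepsilon=\mu+\sigma^2+\gamma,\qquad h=\gamma\varepsilon.$$
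Then (2.2) says that $\varepsilon\to0$, $Th\to\infty$ and $(\mu,\sigma^2,\gamma)/\varepsilon\to(c,\alpha,\theta)$.

By (2.1), the variable $\xi=\operatorname{sign}(y-g(x))$ is a fair sign independent of $x$. Define
$$\phi_\sigma(r)=\sqrt{\sigma^2+r^2}-r,\qquad\Phi_\sigma(f)=\int\phi_\sigma\big(\xi(y-f(x))\big)\,d\rho.$$
Since $\mathbb E[\xi|x]=0$, the difference $\Phi_\sigma-\mathcal E_\sigma/\sigma$ is constant. Also $\Phi_\sigma\ge\Phi_0$. The functional $\Phi_0$ is the excess absolute risk, and it vanishes exactly on $\mathcal M$.

With $r_t=\xi_t(y_t-f_t(x_t))$ and $q_t=-\phi_\sigma'(r_t)\in(0,2)$, the algorithm reads
$$f_{t+1}=(1-\gamma\mu)f_t+\gamma\xi_tK_{x_t}-\gamma q_t\xi_tK_{x_t}.\tag{3.1}$$
This separates a noise term that does not depend on $f_t$ from a term that is small away from the labels. Write $\mathbb E_t$ for expectation given the samples before time $t$. Then
$$\mathbb E_t(f_{t+1}-f_t)=-h\nabla G_T(f_t),\qquad G_T=\frac{\mu}{2\varepsilon}\|\cdot\|^2+\frac{\Phi_\sigma}\varepsilon.$$

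Finally, let $D(v)=\operatorname{ess\,inf}\min(v-a,b-v)$ and $v^\delta=(1-\delta)v+\delta g$. The function $D$ is concave and 1-Lipschitz in the uniform norm, and $\mathcal M=\{D\ge0\}$. Put $\varrho=\delta_0/(2\kappa)$.

**Lemma 3.1.** *Let $G_n=\frac{c_n}2\|\cdot\|^2+\Phi_{\sigma_n}/\varepsilon_n$, where $0\le c_n\to c$, $0<\varepsilon_n\to0$ and $0<\sigma_n^2/\varepsilon_n\to\alpha$.*

(i) *If $D(v)>0$, then $0\le G_n(v)\le C(\|v\|^2+1/D(v))$. Moreover, $G_n\to G$ uniformly on each set $\{\|v\|\le R,\ D(v)\ge1/R\}$.*

(ii) *If $v_n\to v$ weakly, then $\liminf G_n(v_n)\ge G(v)$. If $v_n$ and $G_n(v_n)$ are bounded, then $\liminf D(v_n)\ge0$.*

(iii) *For all $v$, $\langle\nabla G_n(v),v-g\rangle\ge G_n(v)+\varrho\|\nabla G_n(v)\|-C$.*

*Proof.* Part (i) follows from $\xi(y-v(x))\ge D(v)$ and the identity
$$\sigma^{-2}\phi_\sigma(r)=\big(\sqrt{\sigma^2+r^2}+r\big)^{-1}.\tag{3.2}$$

The set $\{K_x:x\in X\}$ is compact, so weak convergence implies uniform convergence on $X$. If $v\notin\mathcal M$, then $G_n(v_n)\ge\Phi_0(v_n)/\varepsilon_n\to\infty$. If $v\in\mathcal M$, apply Fatou's lemma to (3.2). The second claim in (ii) follows by passing to weakly convergent subsequences.

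For $\|e\|\le\varrho$, part (i) and convexity give
$$C\ge G_n(g+e)\ge G_n(v)+\langle\nabla G_n(v),g+e-v\rangle.$$
Maximizing over $e$ proves (iii). □

**Lemma 3.2.** *Let $c,\alpha\ge0$, and let $w$ be continuous on $[0,S]$ with $w(0)\in\mathcal M$.*

(i) *$\Gamma_G(w)$ exists, is unique and takes values in $\mathcal M$. If measurable paths $w_n$ converge uniformly to $w$ and $F_n=w_n-\int_0^\cdot\nabla G_n(F_n)\,ds$, then $F_n\to\Gamma_G(w)$ uniformly.*

(ii) *Suppose $G=\tilde G+B$, where both terms are convex and $\nabla B$ is Lipschitz. Then $(F,k)$ satisfies (2.3) for $G$ if and only if $(F,k-\int_0^\cdot\nabla B(F)ds)$ satisfies it for $\tilde G$.*

(iii) *If $G$ is $c'$-strongly convex, with $c'\ge0$, and $w-w'$ is constant, then the two solutions satisfy $\|F_s-F'_s\|\le e^{-c's}\|F_0-F_0'\|$.*

*Proof.* Taking $v=g$ in (2.3) gives $\int G(F)<\infty$, so $F$ stays in $\mathcal M$.

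For (ii), replace $v$ by $F+\tau(v-F)$, use convexity of $\tilde G$, divide by $\tau$ and let $\tau\downarrow0$. The converse follows from convexity of $B$.

For (iii), remove $B=\frac{c'}2\|\cdot\|^2$ by (ii), test each solution against the other, and add. This gives $d\|F-F'\|^2\le-2c'\|F-F'\|^2ds$, and in particular uniqueness.

It remains to prove that $F_n$ converges to a solution. Since $\nabla G_n$ is Lipschitz, existence then follows by taking $w_n=w$. Put $k_n=w_n-F_n$.

*Step 1: bounds.* Fix $s<s'$ and $v\in\mathcal H_K$. The path $z=F_n-w_n+w_n(s)-v$ has derivative $-\nabla G_n(F_n)$. Hence
$$\tfrac12\|z(s')\|^2+\int_s^{s'}\langle F_n-v,\nabla G_n(F_n)\rangle\le\tfrac12\|F_n(s)-v\|^2+\operatorname*{osc}_{[s,s']}w_n\int_s^{s'}\|\nabla G_n(F_n)\|.\tag{3.3}$$
Divide $[0,S]$ into finitely many intervals on which $w_n$ oscillates by at most $\varrho/2$ for large $n$. Apply (3.3) with $v=g$ and Lemma 3.1(iii) on each interval in turn. This yields
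$$\sup_{[0,S]}\|F_n\|+\int_0^SG_n(F_n)+\int_0^S\|\nabla G_n(F_n)\|\le C.\tag{3.4}$$

*Step 2: the constraint holds asymptotically at all times.* We claim that $\liminf D(F_n(s_n'))\ge0$ for every sequence $s_n'\in[0,S]$.

Fix $\tau,\delta\in(0,1)$. If $s_n'\ge\tau$, use (3.4) to choose $s_n\in[s_n'-\tau,s_n']$ with $G_n(F_n(s_n))\le C/\tau$. Otherwise put $s_n=0$. By Lemma 3.1(ii) and $w(0)\in\mathcal M$, we have $\liminf D(F_n(s_n))\ge0$.

Thus $v_n=F_n(s_n)^\delta$ eventually satisfies $D(v_n)\ge\delta\delta_0/2$ and $G_n(v_n)\le C/\delta$. By (3.3), (3.4) and convexity,
$$\limsup\|F_n(s_n')-v_n\|^2\le C\Big(\delta^2+\frac\tau\delta+\sup_{|s-s'|\le\tau}\|w(s)-w(s')\|\Big).$$
Letting $\tau\to0$ and then $\delta\to0$ proves the claim.

*Step 3: convergence.* Fix $\delta$. By Step 2, Lemma 3.1(i) and convexity, uniformly in time as $n,j\to\infty$,
$$G_n(F_j^\delta)\le G_j(F_j^\delta)+o(1)\le G_j(F_j)+C\delta+o(1).$$
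Therefore
$$\langle\nabla G_n(F_n),F_j-F_n\rangle\le G_j(F_j)-G_n(F_n)+C\delta\big(1+\|\nabla G_n(F_n)\|\big)+o(1).$$
Add the same inequality with $n$ and $j$ exchanged, and integrate. Since $k_n-k_j=F_j-F_n+o(1)$, (3.4) gives $\sup\|k_n-k_j\|^2\le C\delta+o(1)$.

So $k_n$ converges uniformly to a continuous path $k$ of bounded variation. By convexity, $(F_n,k_n)$ satisfies (2.3) for $G_n$. For paths $v$ with $\inf D(v)>0$, this inequality passes to the limit by Lemma 3.1 and Fatou's lemma. For a general $v$ with $\int_I G(v)<\infty$, use $v^\delta$ and let $\delta\to0$. □

The construction shows that $\Gamma_G$ is measurable and non-anticipating. By uniqueness and (iii), the process (2.4) is Markov and Feller.

**Lemma 3.3.** *Run (3.1) from deterministic initial values that are bounded in $T$. For large $T$, the following hold.*

(i) *We have*
$$\mathbb E_t\|f_{t+1}-g\|^2\le(1-\gamma\mu)\|f_t-g\|^2-\gamma\delta_0\mathbb E_tq_t-2\gamma\Phi_\sigma(f_t)+Ch.\tag{3.5}$$

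(ii) *For $j<t$, let $A$ be the average of $\mathbb EG_T(f_i)$ over $j\le i\le t$. For every $v\in\mathcal H_K$,*
$$A\le G_T(v)+\frac{\mathbb E\|f_j-v\|^2}{2h(t-j+1)}+\frac{2\kappa^2\gamma}\varepsilon,\qquad\mathbb EG_T(f_t)\le A+\frac{2\kappa^2\gamma}\varepsilon\big(1+\log(t-j)\big).$$

(iii) *If $c>0$ or $\dim\mathcal H_K<\infty$, then $\sup_t\mathbb E\|f_t\|^2\le C$ and $\sup_{t>\lceil1/h\rceil}\mathbb E\Phi_0(f_t)\to0$.*

*Proof.* Induction gives $\mu\|f_t\|\le\kappa$, so $\|f_{t+1}-f_t\|\le2\kappa\gamma$.

(i) Expand the square. Use $\mathbb E_t[\xi_tK_{x_t}]=0$, the inequality $-2\langle f_t-g,f_t\rangle\le\|g\|^2-\|f_t-g\|^2$, and
$$q_t\xi_t(f_t-g)(x_t)\ge q_t(\delta_0-r_t)\ge\tfrac12\delta_0q_t+\phi_\sigma(r_t)-\phi_\sigma(\delta_0/2).$$
The last step is convexity of $\phi_\sigma$. Since $\phi_\sigma(\delta_0/2)\le\sigma^2/\delta_0$, (3.5) follows.

(ii) If $v$ is determined by the samples before time $i$, then
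$$2h\,\mathbb E[G_T(f_i)-G_T(v)]\le\mathbb E\|f_i-v\|^2-\mathbb E\|f_{i+1}-v\|^2+4\kappa^2\gamma^2.$$
Summing over $i$ gives the first bound.

For the second we follow [15]. Let $A_l$ be the average over $t-l\le i\le t$. Summing with $v=f_{t-l}$ gives $A_l\le\mathbb EG_T(f_{t-l})+2\kappa^2\gamma/\varepsilon$. Hence $A_{l-1}\le A_l+2\kappa^2\gamma/(\varepsilon l)$. Now sum over $1\le l\le t-j$.

(iii) If $c>0$, then (3.5) gives $\mathbb E\|f_t-g\|^2\le\|f_1-g\|^2+C\varepsilon/\mu$.

In finite dimension, $\Phi_0(f)\ge\|f\|_1-3M\ge c_1\|f-g\|-C$ for some $c_1>0$. The variable $N_t=(1+\|f_t-g\|^2)^{1/2}$ has increments of size at most $2\kappa\gamma$. By (3.5), its drift is at most $-\gamma(c_1-C/N_t)$. Consequently
$$\mathbb E_te^{N_{t+1}}\le(1-c_1\gamma/2)e^{N_t}+C\gamma,$$
which gives the moment bound.

Finally, apply (ii) with $v=g$ and $t-j=\lceil1/h\rceil$. Since $h\ge\gamma^2$, we get $\mathbb E\Phi_0(f_t)\le C\varepsilon+C\gamma\log(1/\gamma)\to0$. □

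**Lemma 3.4.** *Let $c,\alpha\in[0,1]$, $\theta\in(0,1]$ and $v_0\in\{0,g\}$. Let $\zeta$ be progressively measurable with $\mathbb E\|\zeta_s\|_2^2\le1$. Let $F_0\in\mathcal M$ be independent of $W$, and put*
$$F=\Gamma_G\Big(F_0+\sqrt\theta W+\int_0^\cdot(cv_0+L_K\zeta_s)\,ds\Big).$$
*For every $x$ and every Borel function $\varphi\ge0$,*
$$\mathbb E\int_0^S\varphi(F_s(x))\,ds\le\frac C\theta\big(1+S+\mathbb E\|F_0-g\|^2\big)\int_{\mathbf R}\varphi.$$

*Proof.* Take the supremum in (2.3) over paths with $\|v-g\|\le\varrho$. Writing $|k|_S$ for the total variation of $k$, we obtain
$$\int_0^S\langle F-g,dk\rangle\ge\varrho|k|_S+\int_0^SG(F)-CS.$$
Also $c\langle F-g,v_0\rangle\le G(F)+C$ and $|\langle F-g,L_K\zeta\rangle|\le2M\|\zeta\|_2$. Itô's formula for $\|F-g\|^2$ now gives $\mathbb E|k|_S\le C(S+\mathbb E\|F_0-g\|^2)$.

The process $F_s(x)$ is a continuous semimartingale bounded by $M$. By Tanaka's formula, its expected local time at every level is at most $C(1+S+\mathbb E|k|_S)$. Its quadratic variation is $\theta s\int K(x,x')^2d\rho_X(x')$. This integral is continuous and positive in $x$, so it is bounded below on $X$. The occupation formula completes the proof. □

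We also use a consequence of Girsanov's theorem [17] and Pinsker's inequality. If $\zeta$ is progressively measurable and bounded in $L^2(\rho_X)$, then on $[0,S]$
$$d_{TV}\Big(\mathrm{Law}\big(\sqrt\theta W+\textstyle\int_0^\cdot L_K\zeta\big),\ \mathrm{Law}(\sqrt\theta W)\Big)^2\le\dfrac1{4\theta}\,\mathbb E\displaystyle\int_0^S\|\zeta_s\|_2^2\,ds.\tag{3.6}$$

### 3.1. Proof of Theorem 2.1

Fix $S$ and put $n=\lfloor S/h\rfloor$. Let $P_T(v)$ be the law after $n$ steps of (3.1) from $v$. Let $Q_S(v)$ be the law of (2.4) at time $S$, started from $v$. By Lemma 3.3, over any $n$ consecutive steps,
$$\gamma^2\sum\mathbb Eq_t^2\le2\gamma^2\sum\mathbb Eq_t\le C(1+S)\gamma\to0.\tag{3.7}$$

*Step 1: finite time.* We show that
$$v_T\to v\in\mathcal M\quad\Longrightarrow\quad\mathcal W\big(P_T(v_T),Q_S(v)\big)\to0.\tag{3.8}$$
Start from $v_T$, and set $F^T(s)=f_{1+\lfloor s/h\rfloor}$ and $w^T=F^T+\int_0^\cdot\nabla G_T(F^T)$. By (3.1),
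$$w^T(s)=v_T+\gamma\sum_{t\le s/h}\xi_tK_{x_t}-\gamma\sum_{t\le s/h}\big(q_t\xi_tK_{x_t}-\mathbb E_t[q_t\xi_tK_{x_t}]\big)+O(\gamma).$$

The second sum, with its factor $\gamma$, tends to zero uniformly in probability, by (3.7) and Doob's inequality. The vectors $\xi_tK_{x_t}$ are i.i.d., bounded and centred with covariance $\Sigma$, and $\gamma^2/h\to\theta$. The invariance principle in Hilbert space [16] therefore gives $w^T\Rightarrow v+\sqrt\theta W$.

Skorokhod's representation and Lemma 3.2 give convergence of $F^T(S)$ in law. Its second moments are bounded, so (3.8) follows.

*Step 2: forgetting.* We show that $\pi$ exists and is unique, and that
$$\lim_{S\to\infty}\limsup_{T\to\infty}\sup_{t>\lceil1/h\rceil}\mathbb E\,\mathcal W\big(P_T(f_t),\pi\big)=0.\tag{3.9}$$

First let $c>0$. By (3.5) and (3.8), $\int\|f-g\|^2dQ_S(g)\le C/c$ for all $S$. By Lemma 3.2(iii), the semigroup is a strict contraction for $\mathcal W$. It therefore has a fixed point $\pi$, which attracts every initial point and so is the only invariant law. Moreover,
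$$\int\|f-g\|^2\,d\pi\le C/c.\tag{3.10}$$

Start a second run from $f_t'=g$ with the same samples. Convexity of $\phi_\sigma$ gives $(q_i-q_i')\xi_i(f_i-f_i')(x_i)\ge0$. Hence
$$\|f_{i+1}-f_{i+1}'\|^2\le(1-\gamma\mu)^2\|f_i-f_i'\|^2+\kappa^2\gamma^2(q_i-q_i')^2.$$
By (3.7), $\mathbb E\|f_{t+n}-f'_{t+n}\|^2\le Ce^{-2cS}+o(1)$ uniformly in $t$. Together with (3.8) for $v_T=g$, this proves (3.9).

Now let $\dim\mathcal H_K<\infty$, so that $\mathcal M$ is compact and $\Sigma$ is invertible. We claim that
$$\sup_{v,v'\in\mathcal M}\mathcal W\big(Q_S(v),Q_S(v')\big)\to0\qquad(S\to\infty).\tag{3.11}$$
If $\theta=0$, then $c+\alpha=1$. The energy $U$ is strongly convex on $\mathcal M$, because its integrand has second derivative at least $(2M)^{-3}$. So Lemma 3.2(iii) gives (3.11).

If $\theta>0$, let $F$ start from $v$. For $A>0$ put
$$F'=\Gamma_{G+A\|\cdot\|^2/2}\Big(v'+\sqrt\theta W+A\int_0^\cdot F\Big).$$
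Parts (ii) and (iii) of Lemma 3.2 give $\|F_s-F_s'\|\le Ce^{-As}$ and
$$F'=\Gamma_G\Big(v'+\sqrt\theta W+A\int_0^\cdot(F-F')\Big).$$
By (3.6), the supremum in (3.11) is at most $C(e^{-AS}+\sqrt A)$. Taking $A=S^{-1/2}$ proves the claim.

A Feller process on a compact set has an invariant law $\pi$. By (3.11), it is unique and attracts all initial points uniformly. By Lemma 3.3(iii), the laws of $f_t$ with $t>\lceil1/h\rceil$ are tight, and their limit points as $T\to\infty$ are carried by $\mathcal M$. Apply (3.8) along a Skorokhod representation. The bound $\mathcal W(P_T(f_t),\pi)\le C_S(1+\|f_t\|)$, which follows from (3.5), supplies uniform integrability. This proves (3.9).

*Step 3: conclusion.* Since $Th\to\infty$, we may take $t=T+1-n$ in (3.9). This proves the statement about $f_{T+1}$.

For the average, the variables $Z_t=f_{t+n}-\mathbb E_tf_{t+n}$ are bounded in mean square and orthogonal at lags of at least $n$. Their average over $t\le T-n$ has second moment $O(n/T)\to0$. Also $\|\mathbb E_tf_{t+n}-\bar\pi\|\le\mathcal W(P_T(f_t),\pi)$, and the first $n+\lceil1/h\rceil$ iterates contribute $o(1)$ to $\bar f_T$. Now apply (3.9). □

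### 3.2. Proof of Theorem 2.2

If $\theta=0$, then $G$ is lower semicontinuous and strongly convex. The constant path at its minimizer satisfies (2.3) with $k=0$, so $\pi$ is the point mass there.

If $\theta>0$, apply Lemma 3.4 to the stationary process with $v_0=0$ and $\zeta=0$. Divide by $S$ and let $S\to\infty$. □

### 3.3. Proof of Corollaries 2.1 and 2.2

In Corollary 2.1 we have $\mathcal H_K=\mathbf R^X$, so $U$ can be minimized coordinate by coordinate. The cases $c=1$ and $\alpha=1$ follow from Theorems 2.1 and 2.2. If $\theta=1$, the reflection $f\mapsto2m-f$ preserves $\mathcal M$ and the dynamics (2.4). By uniqueness it preserves $\pi$, so $\bar\pi=m$.

For Corollary 2.2 we use [1, Lemma 3.4], which states that, for $\eta_t\le1/\lambda$,
$$\mathbb E\|f_{T+1}-f_\lambda^\sigma\|^2\le4\kappa^2\sigma^2\sum_{t=1}^T\eta_t^2\prod_{j=t+1}^T(1-\lambda\eta_j)+\frac{2M\sigma}\lambda\prod_{t=1}^T(1-\lambda\eta_t).$$
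The last term and the summands with $t\le T/2$ are exponentially small in $T^{1-2\beta}$. The other summands contribute $O(\sigma^2\eta_T/\lambda)=O(\sigma^2)$.

The function $f_\lambda^\sigma$ minimizes $J_\sigma=\frac12\|\cdot\|^2+\Phi_\sigma/\sigma^2$. By (3.2), $J_\sigma(f_*)\le J_*:=\frac12\|f_*\|^2+U(f_*)$. Thus $f_\lambda^\sigma$ is bounded, and Lemma 3.1(ii) gives $\liminf J_\sigma(f_\lambda^\sigma)\ge J_*$. By strong convexity,
$$\tfrac12\|f_\lambda^\sigma-f_*\|^2\le J_\sigma(f_*)-J_\sigma(f_\lambda^\sigma)\to0.\qquad\square$$

### 3.4. Proof of Theorem 2.3

Let $u_x(v)=\frac12\int|y-v|^{-1}d\rho(y|x)$ on $[a(x),b(x)]$, and $u_x=\infty$ elsewhere. This function is lower semicontinuous and strictly convex on its domain, with minimizer $f_C(x)$. The function
$$j_{\sigma,x}(v)=\sigma^{-2}\int\phi_\sigma\big(\xi(y-v)\big)\,d\rho(y|x)$$
has minimizer $f_\sigma(x)\in[-M,M]$.

As in Lemma 3.1, $j_{\sigma,x}\le u_x$, and $\liminf j_{\sigma,x}(v_\sigma)\ge u_x(v)$ whenever $v_\sigma\to v$. So the minimizers and the minimum values converge. The minimum values lie in $[0,1/(2\delta_0)]$, and bounded convergence gives
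$$\|f_\sigma-f_C\|_1\to0,\qquad\Phi_\sigma(f_\sigma)/\sigma^2\to U(f_C).\tag{3.12}$$

Next we show that $\inf\{U(v):v\in\mathcal H_K,\ D(v)>0\}=U(f_C)$. The function $f_C^\delta$ satisfies $U(f_C^\delta)\le U(f_C)+\delta U(g)$, and it takes values in the band $[a+\delta\delta_0,b-\delta\delta_0]$. Approximate it almost everywhere by continuous functions and truncate them to this band. Then approximate these uniformly by elements of $\mathcal H_K$. The energies converge by bounded convergence.

Apply Lemma 3.3(ii) with $j=1$ to such functions $v$. Together with (3.12) and convexity, it gives
$$\mathbb E\Phi_\sigma(\hat f)-\Phi_\sigma(f_\sigma)=o(\sigma^2)$$
for $\hat f=\bar f_T$. The same holds for $\hat f=f_{T+1}$ when $\eta\log T=o(\sigma)$, because $\gamma/\varepsilon\le\eta/\sigma$.

Finally, for $\sigma\le1$ and $|v|\le M+1$,
$$j_{\sigma,x}''(v)=\int\big(\sigma^2+(y-v)^2\big)^{-3/2}d\rho(y|x)\ge c_2>0.$$
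Hence $j_{\sigma,x}(f_\sigma(x)+e)-j_{\sigma,x}(f_\sigma(x))\ge\frac{c_2}2\min(e^2,|e|)$ for all real $e$. It follows that $\mathbb E\|\hat f-f_\sigma\|_1\to0$, and (3.12) finishes the proof. □

### 3.5. Proof of Theorem 2.4

We compare the stationary solution $F$ of (2.4) with a process that is symmetric about $m$. Take $g=m$ and $S=2\ell/c$, and fix $\chi\in L^2(\rho_X)$.

*Step 1: splitting the energy.* Write $U=U_1+U_2$, where $U_i(f)=\int u_{i,x}(f(x))\,d\rho_X$. In the general case, and whenever $\alpha=0$, take $u_{1,x}=0$.

If the densities are bounded and $\alpha>0$, put $\delta=\delta_0\sqrt\alpha$. Let $u_{1,x}$ equal $u_x$ on $[a+\delta,b-\delta]$, and extend it by its tangent lines. Then $u_{2,x}$ is convex and nonnegative. With $\Delta=\min(v-a,b-v)$, we have $|u_x'|\le C/\Delta$ and $u_x''\le C/\Delta^2$. Hence $u_{2,x}\le C\log^+(\delta/\Delta)$ and
$$\int_a^b(u_{1,x}')^2\,dv\le C/\delta,\qquad\int_a^bu_{2,x}\,dv\le C\delta.\tag{3.13}$$

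In both cases set $\zeta_s(x)=c\chi(x)+\alpha u_{1,x}'(F_s(x))$. Theorem 2.2(ii) and (3.13) give
$$\mathbb E\|\zeta_s\|_2^2\le2c^2\|\chi\|_2^2+C\omega(\alpha).\tag{3.14}$$
We may assume that the right side is at most 1. Otherwise the bound (2.5) for this $\chi$ is trivial, since its left side is at most $2M$.

Put $\tilde w=\sqrt\theta W-\int_0^\cdot L_K\zeta$ and $e=m-L_K\chi$. By Lemma 3.2(ii),
$$dF=d\tilde w-c(F-m)\,ds-ce\,ds-dk,$$
where $(F,k)$ satisfies (2.3) for $\alpha U_2$ restricted to $\mathcal M$.

*Step 2: the symmetric process.* Let $G^\circ$ be $G$ with $\alpha$ replaced by 0. Define $\Psi(w)=\Gamma_{G^\circ}(s\mapsto m+w(s)+csm)$ and $H=\Psi(\tilde w)$. Then
$$dH=d\tilde w-c(H-m)\,ds-dk^\circ,$$
where $(H,k^\circ)$ satisfies (2.3) for the convex indicator of $\mathcal M$.

Since $\mathcal M$ is symmetric about $m$, uniqueness gives $\Psi(-w)=2m-\Psi(w)$. So $\Psi(\sqrt\theta W)$ has mean $m$ at every time. All functions in $\mathcal M$ are bounded by $M$. Therefore (3.6) and (3.14) give, for every $x$,
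$$|\mathbb EH_S(x)-m(x)|\le C\big(Sc^2\|\chi\|_2^2+S\omega(\alpha)\big)^{1/2}.\tag{3.15}$$

*Step 3: comparison.* We claim that $\langle H-F,dk\rangle\le dA$ for an increasing process $A$ with $A_0=0$ and $\mathbb EA_S\le CS\omega(\alpha)$.

If $\alpha=0$, take $A=0$. For bounded densities, take $dA=\alpha U_2(H)\,ds$, and use (3.13) and Lemma 3.4 for $H$.

In the general case, test (2.3) with $(1-\alpha)H+\alpha m$. Since $\alpha\le1/2$, we may take
$$dA=2\alpha U\big((1-\alpha)H+\alpha m\big)\,ds+2\alpha\big(\langle F-m,dk\rangle+\alpha U(m)\,ds\big).$$
The measure in the last bracket is nonnegative, by (2.3) with $v=m$. Its expected mass on $[0,S]$ is at most $CS$, by Itô's formula for $\|F-m\|^2$ and stationarity. Also $u_x((1-\alpha)v+\alpha m(x))\le C/(\Delta+\alpha)$, whose integral over $[a,b]$ is at most $C\log(e/\alpha)$. Lemma 3.4 now proves the claim.

Since $\langle F-H,dk^\circ\rangle\le0$, we obtain
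$$d\|F-H\|^2\le-c\|F-H\|^2\,ds+c\|m-L_K\chi\|^2\,ds+2\,dA.$$
By (3.10) and $e^{-cS}=c^2$,
$$\mathbb E\|F_S-H_S\|^2\le Cc+\|m-L_K\chi\|^2+CS\omega(\alpha).$$
Combine this with (3.15) and $\mathbb EF_S=\bar\pi$, and take the infimum over $\chi$. □

## 4. Discussions

- **Error analysis.** The calibration inequalities of [3] allow set-valued quantiles and control the distance to the set. Online quantile regression is analysed in [4] under a noise condition, and in [5] under a conditional density bounded below at the quantile. The rates of [6] use a large scale parameter and concern the conditional mean. None of these results selects a point of the median interval. The distinction is also fine for the risk bounds of [1]: every $f\in\mathcal M$ satisfies $\mathcal E_\sigma(f)-\mathcal E_\sigma(f_\sigma)\le\sigma^3U(f)$.

- **Deterministic selection.** Choosing a median by perturbing the loss goes back to Jackson [7], who used $|r|^p$ with $p\downarrow1$. General selection principles are given in [8, 9], and $\phi_\sigma$ is the hyperbolic penalty of [10]. The convergence of $f_\sigma$ and $f_\lambda^\sigma$ above is an instance of these ideas. Our contribution is the limit of the stochastic algorithm, in which the stepsize is a third selection mechanism.

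- **Implicit bias.** For a fixed smooth convex objective, suitably vanishing regularization leads stochastic gradient descent to the minimizer of least norm [11]. For the varying loss $V_\sigma$, Theorem 2.2 and Remark 1 give the exact range in which this remains true. Diffusion along a smooth finite-dimensional manifold of minimizers is studied in [12], and scaling limits at flat minima in [13]. Here the minimizers form a convex set with interior, which may be infinite-dimensional and have a nonsmooth boundary. We know of no earlier version of Theorem 2.1 or Theorem 2.4.

- **Methods.** The existence and uniqueness in Lemma 3.2, and the use of an interior ball to bound the variation, belong to the theory of the multivalued Skorokhod problem [14, 18]. We included a proof because the potential and the input vary together. Steering one process towards another by a change of measure is the asymptotic coupling idea of [19].

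## 5. Conclusions

When the conditional median is not unique, the scale parameter affects which function the online algorithm learns. The outcome is governed by the proportions $\lambda:\sigma^3:\eta\sigma^2$. Under (2.1), we have determined the limit law for all proportions when the kernel has finite rank, and for every kernel when the share of $\lambda$ does not vanish.

For kernels of infinite rank, the case $c=0$, $\theta>0$ is not settled. Theorem 2.4 reaches the midpoint only by letting $T\to\infty$ first and $c\to0$ afterwards. It also remains open what is selected when the median interval shrinks to a point on part of $X$.

## References

1. S. Wang, Convergence of online learning algorithm with a parameterized loss, *AIMS Math.*, **7** (2022), 20066–20084.
2. B. Sheng, H. Zhu, The convergence rate of semi-supervised regression with quadratic loss, *Appl. Math. Comput.*, **321** (2018), 11–24.
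3. I. Steinwart, A. Christmann, Estimating conditional quantiles with the help of the pinball loss, *Bernoulli*, **17** (2011), 211–225.
4. T. Hu, D. Xiang, D. Zhou, Online learning for quantile regression and support vector regression, *J. Statist. Plann. Inference*, **142** (2012), 3107–3122.
5. Z. Wei, J. Li, L. Wang, W. Wu, Finite-sample distribution theory and efficient large-scale inference for online quantile regression, arXiv:2610.05869.
6. Z. Guo, A. Christmann, L. Shi, Optimality of robust online learning, arXiv:2304.10060.
7. D. Jackson, Note on the median of a set of numbers, *Bull. Amer. Math. Soc.*, **27** (1921), 160–164.
8. H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.*, **6** (1996), 769–806.
9. A. Auslender, R. Cominetti, M. Haddou, Asymptotic analysis for penalty and barrier methods in convex and linear programming, *Math. Oper. Res.*, **22** (1997), 43–62.
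10. A. Xavier, Hyperbolic penalty: a new method for nonlinear programming with inequalities, *Int. Trans. Oper. Res.*, **8** (2001), 659–671.
11. S. Kassing, S. Weissmann, L. Döring, Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization, arXiv:2505.11434.
12. Z. Li, T. Wang, S. Arora, What happens after SGD reaches zero loss? A mathematical framework, *ICLR*, 2022.
13. J. Zhang, C. Mao, D. Mukherjee, Scaling limits of constant-stepsize SGD at flat minima, arXiv:2607.16384.
14. E. Cépa, Problème de Skorohod multivoque, *Ann. Probab.*, **26** (1998), 500–532.
15. O. Shamir, T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *ICML*, 2013.
16. J. Kuelbs, The invariance principle for Banach space valued random variables, *J. Multivariate Anal.*, **3** (1973), 161–172.
17. G. Da Prato, J. Zabczyk, *Stochastic equations in infinite dimensions*, 2nd ed., Cambridge University Press, 2014.
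18. A. Răşcanu, Deterministic and stochastic differential equations in Hilbert spaces involving multivalued maximal monotone operators, *Panamer. Math. J.*, **6** (1996), 83–119.
19. M. Hairer, Exponential mixing properties of stochastic PDEs through asymptotic coupling, *Probab. Theory Related Fields*, **124** (2002), 345–380.
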